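\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\bm 1}
\newcommand{\Cyc}{\mathsf{C}}
\newcommand{\Pth}{\mathsf{P}}

\begin{document}

\title{\Large\bfseries The Threshold for Dimension Estimation\\ from a Single Graph with Unknown Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serra and Mandjes estimate the intrinsic dimension of a data set from two neighbourhood graphs, built at two scales with an unknown metric.
We determine when one graph is enough.
The data are drawn from a rectifiable distribution of bounded density on an arbitrary metric space, and edges follow an arbitrary monotone, integrable connection function.
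The space, the distribution, the connection function and the scale are all unknown.
We prove that a universally consistent estimator exists if and only if the mean degree is at least $n^{-o(1)}$, whereas with two graphs any mean degree of larger order than $1/n$ suffices.
The lower bound rests on a new fact about convex bodies: for every $k$ there are normed spaces of different dimensions in which all connected graphs on at most $k$ vertices have exactly the same density.
For hard connection rules and mean degree $n^{-\alpha}$, one graph determines the dimension up to a constant factor precisely when $\alpha<1/2$.
The best factor always exceeds one, and it tends to one as $\alpha\to0$.
\end{abstract}

\section{Introduction}

Many data sets reach the analyst as a network.
It is recorded which pairs of items are similar, but there are no coordinates and no distances.
Before such a network is embedded or compressed, one wants to know the dimension of the space that produced it.
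Usually nobody knows how similarity was measured in that space, or how it was turned into edges.
This paper asks whether the dimension can be found regardless.

\citet{SM} formulated dimension estimation in these terms.
They join two of $n$ observations when their distance is at most $\epsilon$, and allow both $\epsilon$ and the metric to be unknown.
Their estimator compares the number of edges at scale $\epsilon$ with the number at scale $2\epsilon$.
The ratio is close to $2^d$ for every norm, so the metric does not matter.
The price is a second adjacency matrix, which they argue cannot be avoided, since the scale is confounded with the spread of the data.
An observed network, however, rarely comes with a companion at twice the scale.

One graph is known to suffice when more is assumed about the geometry.
\citet{ADL} invert the clustering coefficient of a Euclidean random geometric graph.
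Under a moment condition on the density their estimator is consistent once the mean degree is of larger order than $n^{-1/2}$, and this is optimal.
\citet{Fr} use the same statistic for the supremum norm, and \citet{ABS} fit a parametric model to the densities of cycles of lengths three to five.
For graphs on spheres see \citet{BDER} and \citet{AD}.
A second group of methods extracts scales or distances from a well connected graph.
These require growing degrees \citep{KvL,Is,HJM}, or at least a giant component \citep{DGM}.

Two questions are left open by this work.
Is the dimension identifiable from one sparse graph when neither the metric nor the connection rule is known?
If so, can a fixed list of small subgraphs do for all metrics what the triangle does for the Euclidean one?

We answer the first question positively and the second negatively, and together the answers give a sharp threshold.
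We construct a single estimator that recovers the dimension in every model of a large class, which includes all norms, all compact Lipschitz submanifolds, and heavy-tailed connection functions.
It works at mean degree $n^{-o(1)}$, far below the percolation threshold.
In the other direction, for every $\alpha>0$ we produce two manifolds of different dimensions whose neighbourhood graphs at mean degree $n^{-\alpha}$ have total variation distance tending to zero.
Both lie in the same space $\R^D$ with the supremum norm, so even knowing the ambient metric does not help.
Table~\ref{tab} summarises our main result, Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Mean degree & One matrix & Two matrices\\ \hline\hline
at least $n^{-o(1)}$ & exact value & exact value\\
$n^{-\alpha}$, $0<\alpha<1/2$ & only up to a constant factor & exact value\\
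$n^{-\alpha}$, $1/2\le\alpha<1$ & not up to any factor & exact value\\ \hline
\end{tabular}
\caption{\footnotesize What can be learned about the dimension when the geometry is unknown. The constant factor in the second row is attained for hard connection rules.}\label{tab}
\end{table}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:role} explains how the metric enters it.
The estimators are defined in Section~\ref{sec:est}.
Section~\ref{sec:counts} treats the subgraph counts on which they are based, and Section~\ref{sec:cons} their consistency.
Section~\ref{sec:twins} presents the indistinguishable models.
The threshold is stated in Section~\ref{sec:main}, and Section~\ref{sec:disc} lists what remains open.
All proofs are in the Appendix.

\section{Model, Notation, and Statement of the Problem}\label{sec:model}

A \emph{model of dimension} $d\in\mathbb N$ consists of a complete separable metric space $(\mathcal X,r)$, a Borel probability measure $F$ on it, and a connection function $\phi$, subject to three conditions.
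\begin{enumerate}
\item[(M1)] There is a constant $C_F$ such that $F\{B(x,\delta)\}\le C_F\delta^d$ for every ball $B(x,\delta)$.
\item[(M2)] $F$ is concentrated on a countable union of Lipschitz images of compact subsets of $\R^d$.
\item[(M3)] $\phi:[0,\infty)\to[0,1]$ is non-increasing, and $0<\int_0^\infty\phi(t)\,t^{d-1}\,dt<\infty$.
\end{enumerate}
Conditions (M1) and (M2) hold for a bounded density on $\R^d$ with any norm, on a compact Riemannian or Finsler manifold, or on a compact Lipschitz submanifold of a Banach space.
The density need not be continuous.

We draw $X_1,\dots,X_n$ independently from $F$.
Given these points, each pair $i<j$ is joined independently with probability $\phi\{r(X_i,X_j)/\epsilon\}$.
The resulting graph is $G$, and its adjacency matrix is $\bm A_\epsilon=(A_{ij})$.
If $\phi=\one_{[0,1]}$ we speak of a \emph{blob model}; this is the connection rule of \citet{SM}.
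As $\epsilon\to0$ the edge probability is of order $\epsilon^d$ (Theorem~\ref{thm:counts}).
Hence $d$ is the correlation dimension of $F$, and the mean degree is of order $n\epsilon^d$.

Fix positive numbers $\lambda_n=o(n)$.
An estimator $\hat d_n$ is \emph{universally consistent at degree $\lambda_n$} if $\PP(\hat d_n=d)\to1$ for every $d$, every model of dimension $d$, and all scales with $n\epsilon_n^d\asymp\lambda_n$.
A one-matrix estimator is a function of $\bm A_\epsilon$.
A two-matrix estimator may also use a matrix $\bm A_{2\epsilon}$ built on the same points.
Neither has access to $\mathcal X$, $r$, $F$, $\phi$ or $\epsilon$.

We also consider approximate recovery.
For $\alpha>0$, let $\varrho(\alpha)\in[1,\infty]$ be the infimum of the numbers $\varrho\ge1$ for which some one-matrix estimator satisfies
\[
\PP\big(d/\varrho\le\hat d_n\le\varrho\,d\big)\to1
\]
for every $d$, every blob model of dimension $d$, and all scales with $n\epsilon_n^d\asymp n^{-\alpha}$.

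\begin{remark}
Some condition like (M2) is needed when the metric is unknown.
Replacing $(r,\epsilon)$ by $(\sqrt r,\sqrt\epsilon)$ in a blob model leaves the graph unchanged and doubles the correlation dimension.
\end{remark}

We write $|x|$ for the Euclidean norm of a vector, $|S|$ for the volume of a set (or its size, if it is finite), and $(a)_j=a(a-1)\cdots(a-j+1)$.
The cycle and the path on $k$ vertices are $\Cyc_k$ and $\Pth_k$.

\section{Role of the Metric in the Model}\label{sec:role}

Near a typical point a model looks like a $d$-dimensional normed space, whose norm may vary with the point.
By a \emph{body} we mean the closed unit ball $K$ of a norm $\|\cdot\|_K$ on some $\R^d$.
By a \emph{kernel} we mean a function $f=\phi(\|\cdot\|_K)$ with $\phi$ as in (M3).
The \emph{density} of a connected graph $H$ on vertices $1,\dots,v$ is
\begin{equation}\label{eq:t}
t_H(f)=\Big(\int f\Big)^{-(v-1)}\int\prod_{ij\in E(H)}f(x_i-x_j)\,dx_2\cdots dx_v,\qquad x_1=0.
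\end{equation}
We abbreviate $t_H(\one_K)$ to $t_H(K)$.
Densities lie in $(0,1]$, equal $1$ for trees, and are invariant under linear changes of variables.
In particular they do not depend on the scale.
They also satisfy
\begin{equation}\label{eq:prod}
t_H(K\times L)=t_H(K)\,t_H(L).
\end{equation}
We call two bodies \emph{$k$-twins} if they give the same density to every connected graph on at most $k$ vertices.

The triangle density is the clustering coefficient, and it already confuses shape with dimension.
It equals $(3/4)^d$ for the cube, and
$\frac32\int_{1/2}^1(1-y^2)^{(d-1)/2}dy\big/\int_0^1(1-y^2)^{(d-1)/2}dy$
for the Euclidean ball \citep{ADL}.
In dimension five these values are $0.237$ and $0.311$, while the six-dimensional ball has $0.256$.
By continuity, some $\ell_p$ ball in $\R^5$ is a $3$-twin of the Euclidean ball in $\R^6$.

One might hope to resolve this with a few more subgraphs, through an identity in which the shape cancels as it does in $|2K|/|K|=2^d$.
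We shall see that there is no such identity.
The shape cancels only in the limit of large subgraphs, so an estimator has to choose their size from the data.

\section{Estimators for the Intrinsic Dimension}\label{sec:est}

Fix an integer $m_n\le n$ which, as in \citet{SM}, limits the number of starting vertices.
For a connected graph $H$ with a root, let $U_H$ be the number of injective maps from the vertices of $H$ to those of $G$ that send edges to edges and the root into $\{1,\dots,m_n\}$.
The root is arbitrary unless specified.
We only take ratios of counts for graphs with the same number of vertices, because the scale then cancels.

For general models we use two graphs on $10j+2$ vertices.
In $\Theta_j$, two hubs are joined by $2j$ internally disjoint paths of length six.
In $\Theta_j'$ they are joined by $j$ such paths, and $j$ otherwise disjoint six-cycles are attached at the first hub.
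If $h$ is the six-fold convolution of a kernel $f$ and $u=h/h(0)$, then
\begin{equation}\label{eq:theta}
\frac{t_{\Theta_j'}(f)}{t_{\Theta_j}(f)}=\frac{h(0)^j\int h^j}{\int h^{2j}}=\frac{\int u^j}{\int u^{2j}}.
\end{equation}
The convolution smooths $f$, and the high power removes its tails.
Thus $u^j$ and $u^{2j}$ are nearly Gaussian, with widths in the ratio $\sqrt2$, and \eqref{eq:theta} tends to $2^{d/2}$.
In this sense the graph supplies its own second scale.
The clustering coefficient controls how large $j$ has to be.
We therefore define
\begin{equation}\label{eq:general}
\hat\gamma=\frac{U_{\Cyc_3}}{U_{\Pth_3}},\qquad
\hat\jmath=J\big(\lceil2/\hat\gamma\rceil\big),\qquad
\hat d_n=\Big[\,2\log_2\frac{U_{\Theta'_{\hat\jmath}}}{U_{\Theta_{\hat\jmath}}}\,\Big].
\end{equation}
Here $[\,\cdot\,]$ is the nearest integer, and $J:\mathbb N\to\mathbb N$ is a fixed function, the same for all models, given by Lemma~\ref{lem:theta}.
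If one of the counts vanishes we set $\hat d_n=1$.

For blob models there is a simpler and fully explicit estimator.
It uses the familiar fact that the number of common neighbours of two vertices reflects their distance; cf.\ \citet{DMM}.
Let $B_i$ be the degree of $i$, and let $N_{il}$ be the number of common neighbours of $i$ and $l$.
With $0/0=0$, put
\begin{equation}\label{eq:blob}
\begin{gathered}
\hat D_j=j\cdot\frac{\sum_{i\le m_n}\sum_{l\ne i}(N_{il})_{j-1}\,(B_i-A_{il}-N_{il})}{\sum_{i\le m_n}\sum_{l\ne i}(N_{il})_{j-1}\,(B_i-A_{il}-j+1)},\\[1ex]
\tilde d_n=\min\big\{\ell\ge1:\ \hat D_{2(\ell+1)^2}\le\ell+\tfrac12\big\}.
\end{gathered}
\end{equation}
In words, take two vertices with $j-1$ given common neighbours, and one more neighbour of the first vertex.
Then $\hat D_j/j$ is the frequency with which it is not a neighbour of the second.

Finally, when only subgraphs with at most $k$ vertices are available, we use
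\begin{equation}\label{eq:cycle}
\bar d_{n,k}=\frac{2}{\log k}\,\log\frac{U_{\Pth_k}}{U_{\Cyc_k}}.
\end{equation}

\section{Subgraph Counts and their Asymptotics}\label{sec:counts}

The first theorem links the counts to the densities \eqref{eq:t}.
For Euclidean blob models it is classical \citep[Chapter~3]{Pen}.
The passage to metric spaces uses the differentiation theorem of \citet{Kir}.

\begin{theorem}\label{thm:counts}
For every model of dimension $d$ there are a bounded function $\theta>0$ and bodies $K_x\subset\R^d$, defined for $F$-almost every $x$, with the following property.
Put $f_x=\phi(\|\cdot\|_{K_x})$, and for a connected rooted graph $H$ on $v\ge2$ vertices put
\[
\mu_H=\int\theta(x)^{v-1}\,t_H(f_x)\,dF(x)\in(0,\infty).
\]
For every $\eta>0$ there are $C$ and $\epsilon_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $n\ge v$,
\begin{equation}\label{eq:conc}
\PP\left\{\Big|\frac{U_H}{m_n\,(n-1)_{v-1}\,\epsilon^{d(v-1)}}-\mu_H\Big|>\eta\right\}\le\frac{C}{m_n\min(1,n\epsilon^d)^{v-1}}.
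\end{equation}
\end{theorem}

\begin{remark}\label{rem:ratio}
If $H$ and $H'$ both have $v$ vertices, then $\mu_H/\mu_{H'}$ is a weighted average of the ratios $t_H(f_x)/t_{H'}(f_x)$.
Suppose that these all lie in $[a,b]$.
Then $U_H/U_{H'}$ lies in any given neighbourhood of $[a,b]$, except on an event whose probability is bounded as in \eqref{eq:conc}.
\end{remark}

\section{Consistency of the Estimators}\label{sec:cons}

By Remark~\ref{rem:ratio}, consistency reduces to inequalities for densities that hold uniformly in the shape of the body.

\begin{theorem}\label{thm:general}
For every model of dimension $d$ there are finite constants $\kappa$ and $C$ such that, for all sufficiently small $\epsilon$ and all $n$, the estimator \eqref{eq:general} satisfies
\[
\PP(\hat d_n\ne d)\le\frac{C}{m_n\min(1,n\epsilon^d)^{\kappa}}.
\]
\end{theorem}

\begin{theorem}\label{thm:blob}
Consider a blob model of dimension $d$.
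\begin{enumerate}
\item[(a)] The estimator $\tilde d_n$ in \eqref{eq:blob} satisfies the bound of Theorem~\ref{thm:general} with $\kappa=2(d+1)^2+1$.
\item[(b)] Let $k\ge3$, $m_n=n$, $\epsilon\to0$ and $n(n\epsilon^d)^{k-1}\to\infty$.
Then $\bar d_{n,k}/d$ converges in probability to a number within $C_0/\log k$ of $1$, where $C_0$ is an absolute constant.
Moreover, $\log(1/\hat\gamma)$ converges in probability to a number in $(d/7,7d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator $\tilde d_n$ reads the first $m_n$ rows of $\bm A_\epsilon$ and the rows of the neighbours of those vertices.
At constant mean degree and with $m_n=\lceil\log n\rceil$, it reads $O(n\log n)$ entries on average and is exact with probability tending to one.
This matches the number of entries read by the two-matrix estimator of \citet{SM}.
\end{remark}

\begin{remark}
That $C_0$ does not depend on $d$ is a consequence of the solution of Bourgain's slicing problem by \citet{KL}, which builds on a bound of Guan.
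\end{remark}

\section{Indistinguishable Models of Different Dimensions}\label{sec:twins}

The subgraphs used by $\hat d_n$ and $\tilde d_n$ grow with the dimension.
The next theorem, which is the core of the paper, shows that this cannot be avoided.
Call a body \emph{integral} if its norm has the form $\max_{j\le q}b_j|\langle a_j,x\rangle|$, with vectors $a_j\in\Z^d$ and real numbers $b_j>0$.

\begin{theorem}\label{thm:twins}
For every $k\ge3$ there are $d_k\in\mathbb N$ and $c_k>0$ such that the following holds whenever $d_k\le d\le d'\le(1+c_k)d$.
There are integral bodies $K\subset\R^d$ and $L\subset\R^{d'}$ with
\[
t_H(K)=t_H(L)\qquad\text{for all connected graphs $H$ on at most $k$ vertices.}
\]
Furthermore, every body in $\R^{d'}$ that is sufficiently close to $L$ has a $k$-twin in $\R^d$.
\end{theorem}

The last statement says that an open set of norms is affected, so smooth and strictly convex norms are not exempt.

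The proof has two parts.
By \eqref{eq:prod} and a fixed point argument, the only possible obstruction is an identity $\sum_Ha_H\log t_H(K)=\dim K$.
Such an identity would pass from bodies to convex potentials on the line, and by analytic continuation to rapidly oscillating potentials.
An oscillating potential on the line imitates a potential on the plane, so the identity would give $1=2$.

\begin{remark}
Up to sign, the numbers $t_H(K)$ are the normalised Mayer cluster integrals of a gas of non-overlapping translates of $K/2$.
Hence there are hard-core gases in different dimensions whose reduced virial coefficients agree to any prescribed order.
\end{remark}

Equal densities give equal expected counts of small subgraphs, but a lower bound needs the laws of the entire graphs to be close.
The \emph{torus model} of a body $K\subset\R^d$ is the blob model on $\R^d/\Z^d$ with the uniform distribution and the metric induced by $\|\cdot\|_K$.

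\begin{theorem}\label{thm:tv}
\begin{enumerate}
\item[(a)] Let $K\subset\R^d$ and $L\subset\R^{d'}$ be $k$-twins, $k\ge2$.
Let $G$ and $G'$ be drawn from their torus models at scales $\epsilon$ and $\epsilon'$, where $\epsilon^d|K|=\epsilon'^{\,d'}|L|=p$.
Assume that $k\epsilon K\subset(-\frac12,\frac12)^d$ and $k\epsilon'L\subset(-\frac12,\frac12)^{d'}$.
Then the total variation distance between the laws of the labelled graphs satisfies
\[
d_{\rm TV}(G,G')\le C(k)\,n\,(np)^k,
\]
where $C(k)$ depends only on $k$.
\item[(b)] If $K$ is integral, there is a piecewise linear embedding of its torus model in some $(\R^D,\|\cdot\|_\infty)$ that leaves the graph unchanged for all sufficiently small $\epsilon$.
\end{enumerate}
\end{theorem}

For $np\to0$, the quantity $n(np)^k$ is the order of the number of components with $k+1$ vertices.
Until these appear, no statistic can separate the two models.
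The proof uses a cluster expansion over the components of the observed graph.
For related expansions see \citet{PT} in statistical mechanics and \citet{BB} for geometric graphs.

\section{The Threshold for Universal Consistency}\label{sec:main}

The upper and lower bounds combine into our main result.

\begin{theorem}\label{thm:main}
Let $\lambda_n>0$ and $\lambda_n=o(n)$.
\begin{enumerate}
\item[(a)] A one-matrix estimator that is universally consistent at degree $\lambda_n$ exists if and only if
\[
\liminf_{n\to\infty}\frac{\log\lambda_n}{\log n}\ge0.
\]
In that case \eqref{eq:general}, with $m_n=n$, is such an estimator.
\item[(b)] A two-matrix estimator that is universally consistent at degree $\lambda_n$ exists if and only if $n\lambda_n\to\infty$.
\item[(c)] There is an absolute constant $C$ such that
\[
1<\varrho(\alpha)\le1+\frac{C}{\log(1/\alpha)}\quad\text{for }0<\alpha<\tfrac12,
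\qquad\qquad
\varrho(\alpha)=\infty\quad\text{for }\alpha\ge\tfrac12.
\]
\end{enumerate}
All the impossibility statements already hold for blob models on piecewise linear tori in the spaces $(\R^D,\|\cdot\|_\infty)$.
\end{theorem}

Part (b) is elementary and is included for comparison.
It is attained by rounding the estimator of \citet{SM}.
Parts (a) and (b) together settle when their second matrix is needed: exactly when $n\lambda_n\to\infty$ and $\lambda_n$ is polynomially small along a subsequence.

The closest earlier result is that of \citet{ADL}.
They obtain the threshold $n^{-1/2}$ for blob models in Euclidean space, and observe that sparser graphs consist of isolated edges.
By part (c), when the local norm is unknown their threshold survives only for approximate recovery.
The example of Section~\ref{sec:role} shows that the difference appears in low dimensions.
By Theorem~\ref{thm:tv}, for $\alpha>1/3$ the six-dimensional Euclidean torus cannot be told apart from a five-dimensional $\ell_p$ torus.
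On the other hand, their results allow unbounded densities, which (M1) excludes.

\section{Discussion}\label{sec:disc}

The dimension can be read from one sparse random connection graph without any knowledge of the metric or of the connection function.
Connectivity plays no part in this.
What matters is that subgraphs of every fixed size occur.
Procedures based on a fixed list of motifs can at best approximate the dimension, unless the shape of the metric balls is restricted in advance.

Some quantitative questions remain.
Our proof gives no upper bound on the smallest dimension in which a body has a $k$-twin of another dimension.
Lemma~\ref{lem:cov} shows that it is at least of order $\sqrt k$.
We also do not know the true order of $\varrho(\alpha)-1$ as $\alpha\to0$.
We have not tried to optimise the function $J$, and \eqref{eq:general} should be regarded as a proof of identifiability rather than a practical method.
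Finally, the model is fixed as $n$ grows, and noise that changes the dimension from one scale to another is not considered.

\appendix
\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\paragraph{Proof of Theorem~\ref{thm:counts}:}
The superlevel sets of a non-increasing function of $r(x,\cdot)$ are balls.
Hence (M1) gives, for every non-increasing $\psi\ge0$,
\begin{equation}\label{eq:layer}
\sup_x\int\psi\{r(x,y)/\epsilon\}\,dF(y)\le C_F\,d\,\epsilon^d\int_0^\infty\psi(t)\,t^{d-1}\,dt.
\end{equation}
With $x_1=x$, define
\[
Q_\epsilon(x)=\epsilon^{-d(v-1)}\int\prod_{ij\in E(H)}\phi\{r(x_i,x_j)/\epsilon\}\,dF(x_2)\cdots dF(x_v).
\]
Keeping only the edges of a spanning tree and integrating out leaves with \eqref{eq:layer}, we get $Q_\epsilon\le C$.
We now find the pointwise limit of $Q_\epsilon$.

By (M1), $F$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^d$.
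We use three standard facts.
\begin{enumerate}
\item[(i)] Up to an $\mathcal H^d$-null set, the set in (M2) is a countable disjoint union of pieces $\varphi(E)$, with $E\subset\R^d$ compact and $\varphi$ bi-Lipschitz \citep[Lemma~4.1]{AK}.
\item[(ii)] For almost every $a\in E$ there is a seminorm $\|\cdot\|_a$ with
$r\{\varphi(y),\varphi(z)\}=\|y-z\|_a+o(|y-a|+|z-a|)$ for $y,z\in E$.
This is Theorem~2 of \citet{Kir}, applied to a Lipschitz extension of $\varphi$ with values in $\ell_\infty$.
At density points of $E$ the seminorm is a norm, since $\varphi$ is bi-Lipschitz.
\item[(iii)] For $\mathcal H^d$-almost every $x\in\varphi(E)$ we have $F\{B(x,\delta)\setminus\varphi(E)\}=o(\delta^d)$ as $\delta\to0$ \citep[2.10.19]{Fed}.
\end{enumerate}
By (M1), the pull-back of $F$ to $E$ has a bounded Lebesgue density $g$, which we extend by zero.
For $F$-almost every $x=\varphi(a)$ in the piece, (ii) and (iii) hold, $\|\cdot\|_a$ is a norm, and $a$ is a Lebesgue point of $g$ with $g(a)>0$.
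Let $K_x$ be the unit ball of $\|\cdot\|_a$, and let $\theta(x)=g(a)\int f_x$.
We claim that
\begin{equation}\label{eq:Q}
Q_\epsilon(x)\to g(a)^{v-1}\int\prod_{ij\in E(H)}f_x(z_i-z_j)\,dz_2\cdots dz_v=\theta(x)^{v-1}t_H(f_x),\qquad z_1=0.
\end{equation}

Suppose first that $\phi$ vanishes outside $[0,R]$.
Then all $x_i$ lie in $B(x,vR\epsilon)$, and by (iii) and (M1) we may restrict them to $\varphi(E)$ at a cost $o(1)$.
Substitute $x_i=\varphi(a+\epsilon z_i)$, so that the $z_i$ range over a bounded set.
On this set $g(a+\epsilon z)\to g(a)$ in $L^1$, and $r(x_i,x_j)/\epsilon-\|z_i-z_j\|_a\to0$ uniformly.
Since $\phi$ has only countably many discontinuities, \eqref{eq:Q} follows.

For general $\phi$, replace $\phi$ by $\phi\one_{[0,R]}$ on one edge at a time.
The difference of the two functions is at most $\phi\{\max(t,R)\}$.
Apply \eqref{eq:layer} along a spanning tree that contains the edge in question.
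This shows that $Q_\epsilon$ changes by at most $C\int\phi\{\max(t,R)\}t^{d-1}dt$, which does not depend on $\epsilon$ and tends to zero as $R\to\infty$.
The integral in \eqref{eq:Q} converges monotonically, so \eqref{eq:Q} holds in general.

Taking $H$ to be an edge shows that $\theta$ is bounded.
The limits in \eqref{eq:Q} are measurable, and $\int Q_\epsilon\,dF\to\mu_H$ by dominated convergence.
This integral is the expectation of the normalised count in \eqref{eq:conc}.

It remains to bound the variance.
Write $\lambda=n\epsilon^d$.
Vertex-disjoint copies of $H$ are present independently.
There are at most $Cm_nn^{2v-s-1}$ pairs of admissible copies that share $s\ge1$ vertices.
The union of such a pair is connected, so it is present with probability at most $C\epsilon^{d(2v-s-1)}$.
The normalised count therefore has variance at most $C\sum_{s=1}^v(m_n\lambda^{s-1})^{-1}$, and Chebyshev's inequality gives \eqref{eq:conc}. \hfill$\blacksquare$

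\medskip
For a kernel $f=\phi(\|\cdot\|_K)$ on $\R^d$ define
\[
\gamma(f)=\Big(\frac{\sqrt3}2\Big)^d\,\frac{\int f^2}{\int f}.
\]
By integration in polar coordinates, this depends on $d$ and $\phi$ but not on $K$.
The sharp form of Young's inequality \citep{Be,BL} gives
$\iint f(x)f(y)f(x-y)\,dx\,dy\le(\sqrt3/2)^d(\int f^{3/2})^2$.
Together with the Cauchy--Schwarz inequality this yields
\begin{equation}\label{eq:young}
t_{\Cyc_3}(f)\le\gamma(f)\le(\sqrt3/2)^d.
\end{equation}

\begin{lemma}\label{lem:theta}
For every $i\in\mathbb N$ there is $J(i)\in\mathbb N$ such that, for every $j\ge J(i)$, every $d$, and every kernel $f$ on $\R^d$ with $\gamma(f)\ge1/i$,
\[
\big|\,2\log_2\{t_{\Theta'_j}(f)/t_{\Theta_j}(f)\}-d\,\big|\le1/4.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:theta}:}
By \eqref{eq:young} only finitely many $d$ are possible, so we fix $d$.
All constants in this proof depend only on $i$ and $d$.
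By John's theorem and linear invariance, we may assume that $K$ lies between the Euclidean balls of radii $1$ and $\sqrt d$.
After dilating $\phi$ we may also assume that $\int f=1$.
Then $1/i\le\int f^2\le1$.

The symmetric convex set $S=\{f>1/(2i)\}$ satisfies $\int f^2\le1/(2i)+|S|$, so $|S|\ge1/(2i)$.
The value $h(0)$ is the integral \eqref{eq:t} for the six-cycle.
Restricting its five free vertices to $S/2$ gives $h(0)\ge(2i)^{-6}|S/2|^5\ge c$.
In particular $\int u=1/h(0)\le C$.

Up to its boundary, a superlevel set $S'$ of $f$ is a dilate of $K$, so its surface area is at most $C(1+|S'|)$.
By the divergence theorem, the Fourier transform of $\one_{S'}$ is at most $C(1+|S'|)/|\xi|$ in absolute value.
Integrating over the levels in $(0,1)$, we get $|\hat f(\xi)|\le\min(1,C/|\xi|)$.
Since $\hat f$ is real, Fourier inversion gives
\[
u(x)=\int\cos\langle\xi,x\rangle\,\nu(d\xi),\qquad \nu(d\xi)=\frac{\hat f(\xi)^6\,d\xi}{(2\pi)^dh(0)},
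\]
where $\nu$ is a probability measure.
Its density is at most $C$, and by Plancherel's theorem $\int|\xi|^4d\nu\le C\int\hat f^2\le C$.
If $\Sigma$ is its covariance matrix, then
\begin{equation}\label{eq:taylor}
\big|u(x)-1+\tfrac12x^T\Sigma x\big|\le C|x|^4,\qquad\|\Sigma\|\le C.
\end{equation}

Next we show that
\begin{equation}\label{eq:gap}
0\le u(x)\le1-c\min(|x|^2,1).
\end{equation}
Choose $R\le C$ with $\nu\{|\xi|\le R\}\ge1/2$.
For $x\ne0$ and $\delta\le1$, consider those $\xi$ with $|\xi|\le R$ for which $\langle\xi,x\rangle$ is within $\delta\min(|x|,1)$ of $2\pi\Z$.
They are covered by $C(1+|x|)$ slabs of width $2\delta\min(1,1/|x|)$, so their measure is at most $C\delta$.
Fix $\delta$ so that this is at most $1/4$.
Then $1-\cos\langle\xi,x\rangle\ge c\min(|x|^2,1)$ on a set of measure at least $1/4$, which proves \eqref{eq:gap}.
Letting $x\to0$ also shows that the eigenvalues of $\Sigma$ are at least $c$.

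The region $|x|>1$ contributes at most $j^{d/2}(1-c)^{j-1}\int u$ to $j^{d/2}\int u^j$.
On the remaining region substitute $x=y/\sqrt j$.
By \eqref{eq:gap} the integrand is at most $e^{-c|y|^2}$.
By \eqref{eq:taylor} its difference from $\exp(-y^T\Sigma y/2)$ tends to zero, uniformly in $f$ and in bounded $y$.
Hence $j^{d/2}\int u^j\to(2\pi)^{d/2}(\det\Sigma)^{-1/2}\ge c$ uniformly in $f$.
It follows that \eqref{eq:theta} tends to $2^{d/2}$ uniformly in $f$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:general}:}
Let $\gamma_0=\mu_{\Cyc_3}/\mu_{\Pth_3}>0$.
This is a weighted average of $t_{\Cyc_3}(f_x)$, and $\gamma(f_x)$ does not depend on $x$.
So \eqref{eq:young} gives $\gamma(f_x)\ge\gamma_0$ for almost every $x$.
Let $\mathcal I$ be the finite set of integers $i$ with $1/\gamma_0\le i\le\lceil4/\gamma_0\rceil$.
Lemma~\ref{lem:theta} applies to $f_x$ for each $i\in\mathcal I$.

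Consider the event that $\hat\gamma\in[\gamma_0/2,2\gamma_0]$ and that $|2\log_2(U_{\Theta'_j}/U_{\Theta_j})-d|<1/2$ for all $j\in J(\mathcal I)$.
On this event $\hat\jmath\in J(\mathcal I)$, and so $\hat d_n=d$.
By Remark~\ref{rem:ratio} and a union bound, its complement has the stated probability with $\kappa=10\max J(\mathcal I)+1$.
The values $n\le\kappa$ are covered by enlarging $C$. \hfill$\blacksquare$

\medskip
The next lemma concerns the covariogram $g(x)=|K\cap(K+x)|/|K|$.
The two convexity properties used in its proof are classical; see \citet{GZ} for related moment inequalities.

\begin{lemma}\label{lem:cov}
Let $K\subset\R^d$ be a body, and let $M_j=|K|^{-1}\int g^j$. For every $j\ge2$,
\[
\frac{jd}{j+d}\le j\Big(1-\frac{M_j}{M_{j-1}}\Big)\le d.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:cov}:}
The function $g$ is log-concave by the Brunn--Minkowski inequality, and $g(0)=1$.
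Hence $g(sx)^j\ge g(x)^{j-1}$ for $s=1-1/j$.
Integration gives $M_j/M_{j-1}\ge s^d\ge1-d/j$, which is the upper bound.

For a unit vector $e$ and $t\ge0$ we have $|K|\,g(te)=\int_{e^\perp}\{l(z)-t\}_+\,dz$, where $l(z)$ is the length of $K\cap(z+\R e)$.
So $g$ is convex along rays, and $g(sx)\ge g(x)-(s-1)\{1-g(x)\}$ for $s>1$.
Since $y\mapsto y_+^j$ is convex and non-decreasing,
\[
g(sx)^j\ge g(x)^j-j(s-1)\,g(x)^{j-1}\{1-g(x)\}.
\]
Integration gives $(1-s^{-d})M_j\le j(s-1)(M_{j-1}-M_j)$.
Dividing by $s-1$ and letting $s\downarrow1$, we obtain $M_j/M_{j-1}\le j/(j+d)$, which is the lower bound. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:blob}:}
(a) Let $H_j$ consist of two non-adjacent hubs and $j$ common neighbours, rooted at the first hub.
Let $H_j^-$ be obtained by deleting one edge at the second hub.
The denominator in \eqref{eq:blob} is $U_{H_j^-}$, and the numerator is $U_{H_j^-}-U_{H_j}$.
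Also $t_{H_j}(K)=M_j$ and $t_{H_j^-}(K)=M_{j-1}$.
By Lemma~\ref{lem:cov} and Remark~\ref{rem:ratio}, $\hat D_j$ concentrates at a number in $[jd/(j+d),d]$.

Take $j=2(\ell+1)^2$.
For $\ell=d$ this number is smaller than $\ell+1/2$.
For $\ell<d$ it is at least
\[
\frac{j(\ell+1)}{j+\ell+1}=\ell+1-\frac{(\ell+1)^2}{j+\ell+1}>\ell+\frac12.
\]
The graphs needed for $\ell\le d$ have at most $2(d+1)^2+2$ vertices, and a union bound finishes the proof.

(b) By \citet[displays (5) and (6)]{KL} there are absolute constants $c$ and $C$ such that every centred log-concave probability density $q$ on $\R^d$, with covariance matrix $\Sigma_q$, satisfies
\[
c\le q(0)^{1/d}(\det\Sigma_q)^{1/(2d)}\le C.
\]
Let $q_k$ be the density of the sum of $k$ independent uniform points of $K$.
It is even and log-concave, $\Sigma_{q_k}=k\Sigma_{q_1}$, and $t_{\Cyc_k}(K)=q_k(0)/q_1(0)$.
Therefore $|2\log t_{\Cyc_k}(K)+d\log k|\le C_0d$, with $C_0=2\log(C/c)$.
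Since $t_{\Pth_k}=1$, the first claim follows from Remark~\ref{rem:ratio}.

For the second claim, restricting the two free vertices of the triangle to $K/2$ gives $t_{\Cyc_3}(K)\ge4^{-d}$.
Combine this with \eqref{eq:young} and the inequality $\log(2/\sqrt3)>1/7$. \hfill$\blacksquare$

\medskip
We turn to the lower bound.
The following lemma excludes a multiplicative formula for the dimension.
Its second step uses the standard device of representing a log-concave function by bodies of growing dimension; cf.\ \citet{AKM}.

\begin{lemma}\label{lem:noformula}
Let $\mathcal H$ be a finite set of connected graphs with at least two vertices.
Suppose that real numbers $a_H$ and $b$ satisfy
\begin{equation}\label{eq:formula}
\sum_{H\in\mathcal H}a_H\log t_H(K)=b\,\dim K
\end{equation}
for all bodies $K$ of all dimensions. Then $b=0$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:noformula}:}
\emph{Step 1: Euclidean balls with perturbed radii.}
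Fix $H\in\mathcal H$, with vertices $0,1,\dots,h$ and edge set $E$.
For $\rho\in\R^E$, let $\Phi_N(\rho)$ be the volume of
\[
\big\{(x_1,\dots,x_h)\in(\R^N)^h:\ |x_i-x_j|\le\rho_{ij}\text{ for all }ij\in E\big\},\qquad x_0=0.
\]
It vanishes unless $\rho\in(0,\infty)^E$.
On that set, $\psi_N(\rho)=N^{-1}\log\{\Phi_N(\rho)/\Phi_N(\one)\}$ is finite and non-decreasing, and it is concave by the Brunn--Minkowski inequality.

The squared distance $|x_i-x_j|^2$ is a linear form $\ell_{ij}(\Gamma)$ in the Gram matrix $\Gamma$ of $x_1,\dots,x_h$.
These forms are linearly independent, because the $h(h+1)/2$ squared distances determine $\Gamma$.
For $N\ge h$, the image of Lebesgue measure under $x\mapsto\Gamma$ has density proportional to $(\det\Gamma)^{(N-h-1)/2}$ on the positive definite matrices \citep[Theorem~2.1.14]{Mu}.
The set
\[
\mathcal G(\rho)=\{\Gamma\succeq0:\ \ell_e(\Gamma)\le\rho_e^2\text{ for all }e\in E\}
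\]
is compact and convex, with non-empty interior.
Since $L^q$ norms converge to the supremum norm,
\[
\psi_N(\rho)\to\psi(\rho):=\tfrac12\log\max_{\mathcal G(\rho)}\det-\tfrac12\log\max_{\mathcal G(\one)}\det .
\]

Let $\Gamma^*$ be a maximiser over $\mathcal G(\one)$, and choose symmetric matrices $\Gamma_e$ with $\ell_{e'}(\Gamma_e)=\one_{\{e=e'\}}$.
For $\rho$ near $\one$, the matrix $\Gamma^*+\sum_e(\rho_e^2-1)\Gamma_e$ is positive definite and lies in $\mathcal G(\rho)$.
Thus a smooth function touches the concave function $\psi$ from below at $\one$, and so $\psi$ is differentiable there.
Put $w=\nabla\psi(\one)\in[0,\infty)^E$.

We claim that the edges with $w_e>0$ connect all vertices of $H$.
If not, let $z\in\{0,1\}^h$ be the non-zero indicator vector of the vertices that they do not connect to $0$.
Let $\rho_e=\sqrt2$ for edges with exactly one end among those vertices, and $\rho_e=1$ otherwise.
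Then $\Gamma^*+zz^T$ lies in $\mathcal G(\rho)$ and has a larger determinant than $\Gamma^*$, so $\psi(\rho)>0$.
But concavity gives $\psi(\rho)\le\langle w,\rho-\one\rangle=0$, a contradiction.

Fix $u\in[0,\infty)^E$.
For small $\delta>0$ and $N\ge1/\delta$, concavity and $\psi_N(\one)=0$ give
\[
\psi_N(\one-\delta u)/\delta\le N\psi_N(\one-u/N)\le-\psi_N(\one+\delta u)/\delta.
\]
Letting $N\to\infty$ and then $\delta\to0$, we obtain
\begin{equation}\label{eq:limit}
\Phi_N(\one-u/N)/\Phi_N(\one)\to e^{-\langle w,u\rangle}.
\end{equation}

We also need a dominating function.
Let $w^{(N)}$ be a supergradient of $\psi_N$ at $\one$, and let $\one_e$ be the coordinate vector of $e$.
Then $w_e^{(N)}\ge\psi_N(\one+\delta\one_e)/\delta\ge0$ for every $\delta>0$.
Taking $\delta$ small shows that $w^{(N)}_e\ge w_e/2$ for all $e$ and all large $N$.
For these $N$,
\begin{equation}\label{eq:dom}
\Phi_N(\one-u/N)/\Phi_N(\one)\le e^{-\langle w,u\rangle/2}\qquad\text{for all }u\in[0,\infty)^E.
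\end{equation}

\emph{Step 2: from bodies to potentials.}
For a continuous even function $V$ on $\R$ such that $V(y)-y^2$ is bounded, define
\[
\Lambda_H(V)=\Big(\int e^{-V}\Big)^{-h}\int_{\R^h}\exp\Big\{-\sum_{ij\in E}w_{ij}V(y_i-y_j)\Big\}\,dy,\qquad y_0=0.
\]
This is finite by the connectivity claim.
Suppose in addition that $V$ is convex, $V(0)=0$ and $V(y)\ge y^2$.
Then
\[
K_N=\{(x,y)\in\R^N\times\R:\ |x|\le1-V(y)/N\}
\]
is a body of dimension $N+1$.
If $\mathbb B^N$ is the Euclidean unit ball, integrating first over the $x$-coordinates gives
\[
\frac{t_H(K_N)}{t_H(\mathbb B^N)}=\Big\{\int(1-V/N)_+^N\Big\}^{-h}\int_{\R^h}\frac{\Phi_N\big(\{1-V(y_i-y_j)/N\}_{ij\in E}\big)}{\Phi_N(\one)}\,dy.
\]
By \eqref{eq:limit}, \eqref{eq:dom} and dominated convergence, this tends to $\Lambda_H(V)$.
Subtracting \eqref{eq:formula} for $\mathbb B^N$ from \eqref{eq:formula} for $K_N$, we conclude that
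\begin{equation}\label{eq:potential}
\sum_{H\in\mathcal H}a_H\log\Lambda_H(V)=b.
\end{equation}

\emph{Step 3: a potential that imitates two dimensions.}
Let $V_0(y)=y^2$ and $V_{s,\omega}(y)=y^2+s\sin^2(\omega y)$, where $\omega>0$.
For $0\le s\le\omega^{-2}$ this function is convex, so it satisfies \eqref{eq:potential}.
Both integrals in $\Lambda_H(V_{s,\omega})$ are entire functions of $s$ that are positive on the real line.
The left side of \eqref{eq:potential} is therefore real analytic in $s$.
Hence \eqref{eq:potential} holds for $V_{s,\omega}$ for all real $s$, convex or not.

Now fix $s>0$ and let $\omega\to\infty$.
For integrable $q$ and continuous periodic $P$, the Riemann--Lebesgue lemma shows that $\int q(y)P(\omega y)\,dy$ tends to $\int q$ times the mean of $P$.
Thus
\[
\Lambda_H(V_{s,\omega})\to\Lambda_H(V_0)\cdot
\frac{\int_{(\R/\pi\Z)^h}\exp\{-s\sum_{ij\in E}w_{ij}\sin^2(z_i-z_j)\}\,dz}{\{\int_{\R/\pi\Z}\exp(-s\sin^2z)\,dz\}^h},\qquad z_0=0.
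\]
By the connectivity claim, the sum in the exponent vanishes only at $z=0$, and its quadratic part $\sum w_{ij}(z_i-z_j)^2$ is positive definite.
Laplace's method shows that the fraction tends to $\Lambda_H(V_0)$ as $s\to\infty$; the factors $s^{-h/2}$ cancel.
Taking both limits in \eqref{eq:potential} gives
\[
b=\sum_{H\in\mathcal H}a_H\log\{\Lambda_H(V_0)^2\}=2b .
\]
Hence $b=0$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:twins}:}
The fixed point argument below is in the spirit of the theorem that an arcwise connected subgroup of a vector group is a linear subspace; cf.\ \citet{Ya}.

Let $\mathcal H$ be the set of connected graphs with between $2$ and $k$ vertices, and let $\tau(K)=\{\log t_H(K)\}_{H\in\mathcal H}$.
By \eqref{eq:prod}, $\tau(K\times L)=\tau(K)+\tau(L)$.
In each dimension $\tau$ is continuous for the Hausdorff metric, and integral bodies are dense.
Products of integral bodies are integral.
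Let $I=[-1,1]$, and note that $\tau(I)\ne0$ because $t_{\Cyc_3}(I)=3/4$.

Let $W$ be the linear span of the vectors $\tau(K)$, over all bodies of all dimensions.
We claim that $W$ is already spanned by the vectors $\tau(A)-(\dim A)\tau(I)$ with $A$ integral.
Indeed, suppose that $a\in W$ is orthogonal to all of these.
By continuity, $\langle a,\tau(K)\rangle=\langle a,\tau(I)\rangle\dim K$ for every body $K$.
Lemma~\ref{lem:noformula} gives $\langle a,\tau(I)\rangle=0$, so $a$ is orthogonal to $W$ and $a=0$.

Choose a basis $w_i=\tau(A_i)-n_i\tau(I)$, $i=1,\dots,m$, of $W$, where $A_i\subset\R^{n_i}$ is integral.
Identify $W$ with $\R^m$ through this basis, and give it the supremum norm.
For $t\in[0,1]$, let $A_i(t)$ be the unit ball of the norm
\[
\max\{(1-t)\|x\|_\infty,\ t\|x\|_{A_i}\}.
\]
This is a continuous path of integral bodies from $I^{n_i}$ to $A_i$.
Hence
\[
\tau\{A_i(t)\}=n_i\tau(I)+tw_i+e_i(t),
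\]
where $e_i:[0,1]\to W$ is continuous and vanishes at both ends.
Put $C_1=\sum_i\max\|e_i\|$ and $\sigma=\sum_in_i$.

Write $d=2M\sigma+\ell$ with integers $M$ and $0\le\ell<2\sigma$, and let $\chi(t)=\min\{1,\max(0,t)\}$.
For $s\in[-M,M]^m$ define the integral body
\[
Q(s)=I^\ell\times\prod_{i=1}^m\prod_{l=-M}^{M-1}A_i\{\chi(s_i-l)\}\subset\R^d.
\]
For each $i$ we have $\sum_l\chi(s_i-l)=M+s_i$, and at most one term of this sum lies strictly between $0$ and $1$.
Therefore
\[
\tau\{Q(s)\}=\tau\{Q(0)\}+s+e(s),
\]
where $e$ is continuous and $\|e\|\le C_1$.
The bound $C_1$ does not depend on $M$.

Let $L$ be a body of any dimension such that $y=\tau(L)-\tau\{Q(0)\}$ satisfies $\|y\|<M-C_1$.
The map $s\mapsto y-e(s)$ sends $[-M,M]^m$ into itself, so it has a fixed point $s$ by Brouwer's theorem.
Then $\tau\{Q(s)\}=\tau(L)$, which means that $K=Q(s)$ is a $k$-twin of $L$.

Finally take $L=Q(0)\times I^{d'-d}$, so that $y=(d'-d)\tau(I)$, and let $c_k=\{4\sigma\|\tau(I)\|\}^{-1}$.
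Then $\|y\|\le d/(4\sigma)<M-C_1$ for all large $d$.
The strict inequality persists for bodies close to $L$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:tv}:}
(a) Write $\lambda=np$.
We may assume that $\lambda$ is below a small constant depending on $k$, since otherwise the bound holds with a large $C(k)$.

\emph{Step 1: small sets of vertices.}
Let $H$ be a connected graph on $v\le k$ given vertices.
Lift the positions of these vertices to $\R^d$ along a spanning tree of $H$ that is present in $G$.
The lifted differences lie in $(v-1)\epsilon K$, and $k\epsilon K$ contains no non-zero lattice point.
So two of the vertices are adjacent exactly when their lifted difference lies in $\epsilon K$, and $\PP(H\subseteq G)=p^{v-1}t_H(K)$.
For disconnected $H$ the probability factorises.
By inclusion and exclusion, $G$ and $G'$ induce subgraphs with the same law on any set of at most $k$ vertices.

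\emph{Step 2: the expansion.}
For a graph $g$ on $\{1,\dots,n\}$ and a set $T$ of its components, let $s(T)$ be their total number of vertices.
Define
\[
y_t=2^t\,t^{t-1}(k^2p)^{t-1},\qquad\beta(g)=\sum_{T:\,s(T)>k}y_{|T|}.
\]
We will show that
\begin{equation}\label{eq:lr}
\PP(G'=g)\ge\{1-4\beta(g)\}\,\PP(G=g).
\end{equation}
Since $y_1=2$, this is trivial if $g$ has a component with more than $k$ vertices.
So assume that $\PP(G=g)>0$ and that the components of $g$, numbered $1,\dots,M$, have at most $k$ vertices each.

Let $\mathcal E$ be the event that $G$ agrees with $g$ inside the vertex set of each component.
By independence and Step~1, the corresponding event for $G'$ has the same positive probability.
Given $\mathcal E$, the blocks of positions belonging to different components are independent.
Each block has a translation invariant law, so each single position is still uniform.

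Let $\chi_{ab}$ be the indicator that there is an edge between blocks $a$ and $b$.
For $S,T\subseteq\{1,\dots,M\}$ put
\[
Z(S)=\EE\Big\{\prod_{\{a,b\}\subseteq S}(1-\chi_{ab})\,\Big|\,\mathcal E\Big\},\qquad
\zeta(T)=\EE\Big\{\sum_{\Gamma}\prod_{ab\in\Gamma}(-\chi_{ab})\,\Big|\,\mathcal E\Big\},
\]
where $\Gamma$ runs over the connected graphs with vertex set $T$.
Then $\PP(G=g)=\PP(\mathcal E)\,Z(\{1,\dots,M\})$.
Primes will denote the same quantities for $G'$.
By Step~1, $\zeta(T)=\zeta'(T)$ whenever $s(T)\le k$.

Given all the other blocks, a block has an edge to one of them with probability at most $k\lambda\le1/2$.
By induction all $Z(S)$ are positive, and
\[
R(a,S):=Z(S)/Z(S\setminus\{a\})\in[1/2,1],\qquad a\in S.
\]
The tree-graph inequality of \citet{OP} states that the sum inside $\zeta(T)$ is bounded in absolute value by the number of trees on $T$ all of whose edges have $\chi_{ab}=1$.
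Removing leaves one at a time shows that a given tree has this property with probability at most $(k^2p)^{t-1}$, where $t=|T|$.
By Cayley's formula,
\[
|\zeta(T)|\le t^{t-2}(k^2p)^{t-1}=y_t/(t2^t).
\]
The same bounds hold for $R'$ and $\zeta'$.

Expand the product in $Z(S)$ as a sum over graphs on $S$, and sort the terms by the component $T$ that contains $a$.
This gives
\[
R(a,S)=1+\sum_{T:\ a\in T\subseteq S,\ |T|\ge2}\zeta(T)\,\frac{Z(S\setminus T)}{Z(S\setminus\{a\})}.
\]
The last fraction telescopes into a product of factors $1/R(b,S_b)\in[1,2]$, one for each $b\in T\setminus\{a\}$, with suitable sets $S_b\ni b$.

\emph{Step 3: comparison of the two expansions.}
Let $\Delta_a=\max_{S\ni a}|R(a,S)-R'(a,S)|$ and $\Delta=\sum_a\Delta_a$.
The fraction above is at most $2^{t-1}$, and it differs from its primed version by at most $2^t\sum_{b\in T}\Delta_b$.
Subtracting the two expansions and summing over $a$, we get
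\[
\Delta\le\sum_{|T|\ge2}y_{|T|}\Big(\one_{\{s(T)>k\}}+\sum_{b\in T}\Delta_b\Big)
\le\beta(g)+\Delta\sum_{t\ge2}\binom n{t-1}y_t.
\]
The last sum is at most $\sum_{t\ge2}(2e)^t(k^2\lambda)^{t-1}\le1/2$, so $\Delta\le2\beta(g)$.
Consequently
\[
\frac{\PP(G'=g)}{\PP(G=g)}=\prod_{a=1}^M\frac{R'(a,\{1,\dots,a\})}{R(a,\{1,\dots,a\})}\ge1-2\Delta\ge1-4\beta(g),
\]
which is \eqref{eq:lr}.
It follows that $d_{\rm TV}(G,G')\le4\,\EE\beta(G)$.

\emph{Step 4: averaging.}
A set of $t$ components of $G$ with $s$ vertices in total contains a spanning forest with $t$ trees.
On $s$ given vertices there are at most $\binom st t\,s^{s-t-1}$ such forests, this being the number of rooted ones.
Each is present with probability $p^{s-t}$.
Using $t^t\le s^t$ and $s^s\le e^ss!$, we find
\[
\EE\beta(G)\le\sum_{s>k}\binom ns\sum_{t=1}^s\binom st t\,s^{s-t-1}p^{s-t}y_t
\le n\sum_{s>k}\{e(1+2k^2)\}^s\lambda^{s-1}\le C(k)\,n\lambda^k.
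\]

(b) Write $\|x\|_K=\max_{j\le q}b_j|\langle a_j,x\rangle|$.
We may assume that the coordinate vectors are among the $a_j$, since adding them with small weights does not change the norm.
Define
\[
\iota(s)=\big({\rm dist}(s,\Z),\ {\rm dist}(s+\tfrac14,\Z)\big).
\]
This is an injective piecewise linear map from $\R/\Z$ to $\R^2$.
Both coordinates are $1$-Lipschitz, and on any interval of length at most $1/4$ one of them is affine with slope $\pm1$.
Hence $\|\iota(s)-\iota(s')\|_\infty=|s-s'|$ for $|s-s'|\le1/4$.

The map $\varphi(x)=\{b_j\,\iota(\langle a_j,x\rangle)\}_{j\le q}$ is well defined on $\R^d/\Z^d$, because the $a_j$ are integer vectors.
It is injective and piecewise linear, and $\|\varphi(x)-\varphi(y)\|_\infty=\|x-y\|_K$ for small $x-y$.
Its inverse is uniformly continuous by compactness.
So for small $\epsilon$, two points are within distance $\epsilon$ on the torus if and only if their images are within distance $\epsilon$ in $(\R^{2q},\|\cdot\|_\infty)$.
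In particular the image of the uniform distribution satisfies (M1) and (M2). \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:main}:}
(a) If the condition holds, then $n\min(1,\lambda_n)^\kappa\to\infty$ for every $\kappa$.
Also $\epsilon_n\to0$, because $\lambda_n=o(n)$.
Theorem~\ref{thm:general} gives universal consistency.

If the condition fails, then $\lambda_n\le n^{-\alpha}$ along a subsequence, for some $\alpha>0$.
Take $k>\max(2,1/\alpha)$.
Theorem~\ref{thm:twins} provides integral $k$-twins of dimensions $d$ and $d+1$, for some $d$.
Choose the scales of their torus models so that $np=\lambda_n$.
By Theorem~\ref{thm:tv}, the total variation distance tends to zero along the subsequence.
No estimator can then be consistent in both models.

(b) Suppose that $n\lambda_n\to\infty$.
Apply Theorem~\ref{thm:counts} to a single edge, with $m_n=n$, at the scales $\epsilon_n$ and $2\epsilon_n$.
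The ratio of the two edge counts tends to $2^d$ in probability, so its rounded binary logarithm is consistent.

Suppose instead that $n\lambda_n$ is bounded along a subsequence.
Take the torus models of the cubes of dimensions $1$ and $2$, with $n\epsilon_n^d=\delta\lambda_n$ for a small constant $\delta$.
Along the subsequence, in each model both matrices vanish with probability at least $3/4$.
This rules out consistency in both.

(c) For any $\alpha>0$, the twins used in (a) are asymptotically indistinguishable at degree $n^{-\alpha}$.
The intervals $[d/\varrho,\varrho d]$ and $[(d+1)/\varrho,\varrho(d+1)]$ are disjoint if $\varrho^2<1+1/d$.
Hence $\varrho(\alpha)\ge(1+1/d)^{1/2}>1$.

Let $\alpha\ge1/2$.
Any two bodies are $2$-twins, so we may take the cubes of dimensions $1$ and $d'$, with $np=\delta n^{-\alpha}$.
The total variation distance is eventually at most $C(2)\delta^2$, which is below $1/2$ for small $\delta$.
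Thus $\varrho(\alpha)\ge\sqrt{d'}$ for every $d'$.

Let $\alpha<1/2$, and put $k=\lceil1/\alpha\rceil\ge3$, so that $n\cdot n^{-\alpha(k-1)}\to\infty$.
Theorem~\ref{thm:blob}(b) gives $\varrho(\alpha)\le7$.
If $\log k\ge2C_0$, it also gives $\varrho(\alpha)\le1+2C_0/\log k$.
In either case $\varrho(\alpha)\le1+12C_0/\log(1/\alpha)$.

All the lower bounds used torus models of integral bodies.
By Theorem~\ref{thm:tv}(b), and after adding zero coordinates, each pair of them can be placed in a common space $(\R^D,\|\cdot\|_\infty)$. \hfill$\blacksquare$

\end{document}
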